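# Offline Zero-Sum Markov Games under Realizability Alone: Minimax Rates and the Limits of Unilateral Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of offline learning in two-player zero-sum Markov games when all that is known is a class $\mathcal F$ containing the Q-functions of all policy pairs. Consider a $\gamma$-discounted game, and independent transitions drawn from the occupancy distribution of an unknown behavior policy with uniform concentrability coefficient $C$. For every $\varepsilon\in(0,\frac1{1-\gamma}]$, we find an $\varepsilon$-approximate Nash equilibrium from
$$O\left(\frac{C\log|\mathcal F|}{(1-\gamma)^3\varepsilon^2}\right)$$
transitions, and we prove a lower bound that matches this rate up to a universal constant. The result needs no Bellman completeness, no density-ratio class and no trajectories. To our knowledge, no bound independent of the number of states was known in this setting, even for one player and linear features.

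We also determine what survives under partial coverage. Under unilateral coverage, the value of the game can be estimated at the same rate, but finding an equilibrium can require a sample size that grows with the number of states, even with nine linear features. With one player, in contrast, covering a single policy suffices for polynomial sample complexity. Our guarantees are statistical, and we do not claim computational efficiency.

**Keywords:** zero-sum Markov games, offline RL, function approximation, realizability, unilateral coverage, minimax optimality

## 1 Introduction

Zero-sum Markov games (Shapley, 1953) are the basic model of two agents competing in a changing environment. In offline reinforcement learning (RL), one has to find a Nash equilibrium (NE) of such a game from logged play, with no further interaction.

The tabular problem is well understood. Cui and Du (2022a) showed that it suffices for the data to cover the unilateral deviations from one equilibrium. For a game with $S$ states and $A$ and $B$ actions, Yan, Li, Chen and Fan (2022) then obtained the minimax sample complexity
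$$\widetilde\Theta\left(\frac{C^\star_{\mathsf{clipped}}\,S(A+B)}{(1-\gamma)^3\varepsilon^2}\right),\tag{1.1}$$
where $C^\star_{\mathsf{clipped}}$ measures unilateral coverage. The games that motivate this theory have far too many states for (1.1) to be useful, and Yan et al. ask for its counterpart under function approximation.

**Function approximation for offline Markov games.** Existing guarantees assume linear dynamics (Zhong et al., 2022; Xiong et al., 2023) or *Bellman completeness*, meaning that the function class is closed under Bellman backups (Zhang et al., 2023). Completeness can be destroyed by adding one function to the class. One would prefer to assume only *realizability*, meaning that the class contains the relevant Q-functions.

Most of the evidence on realizability is negative, already for one player. Confirming a conjecture of Chen and Jiang (2019), Foster et al. (2022) showed that $\Omega(S^{1/3})$ transitions can be necessary even when every policy is covered and realizable. Their data, however, do not come from the occupancy distribution of a policy. Jia et al. (2024) proved an exponential lower bound for policy evaluation from such data, when only the target policy is realizable. On the positive side, Tkachuk et al. (2024) obtained a polynomial bound when all policies are linearly realizable, using whole trajectories in an essential way.

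Two questions remain. Is realizability of all policies enough when the transitions come from a behavior policy, and at what statistical price? And does unilateral coverage still suffice?

**An overview of main results.** We answer both questions. Write $H=\frac1{1-\gamma}$.

| Task | Coverage | Number of transitions |
|---|---|---|
| Find an NE (Theorems 1 and 2) | uniform, $C$ | $\Theta(CH^3\log\lvert\mathcal F\rvert/\varepsilon^2)$ |
| Estimate the value (Theorem 3) | unilateral, $C^\star$ | $O(C^\star H^3\log\lvert\mathcal F\rvert/\varepsilon^2)$ |
| Find an NE (Theorem 4) | unilateral, $C^\star\le32$ | $\Omega(\sqrt S)$ |
| Find a good policy, one player (Theorem 5) | single policy | polynomial, independent of $S$ |

Thus realizability alone gives the same dependence on coverage, horizon and accuracy as in the tabular case, with no burn-in cost. Partial coverage, however, separates games from Markov decision processes (MDPs). The separation persists with whole trajectories, of which games can require $2^{\Omega(H)}$.

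The upper bounds rest on a coupling of two candidate games. We compare the games along specially chosen policies, under which their disagreement propagates along the behavior policy and is never amplified by distribution shift.

**Notation.** We write $\Delta(\mathcal X)$ for the probability simplex over $\mathcal X$, $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For a function $v$ and a distribution $\rho$ on states, $v(\rho)=\sum_s\rho(s)v(s)$. Scalar maps act on functions entrywise. The notation $\widetilde O$ hides logarithmic factors.

## 2 Problem formulation

### 2.1 Preliminaries

**Zero-sum Markov games.** Fix finite sets $\mathcal S,\mathcal A,\mathcal B$ of sizes $S,A,B$, a discount factor $\gamma\in(0,1)$, and a known initial distribution $\rho$. Write $z=(s,a,b)\in\mathcal Z=\mathcal S\times\mathcal A\times\mathcal B$. A game $G$ consists of a transition kernel $P_G:\mathcal Z\to\Delta(\mathcal S)$ and a reward function $r_G:\mathcal Z\to[0,1]$. The unknown true game is $G_0$, and we omit the subscript for it.

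**Policies, values and occupancy distributions.** Let $\mu:\mathcal S\to\Delta(\mathcal A)$ and $\nu:\mathcal S\to\Delta(\mathcal B)$ be policies of the max-player and the min-player. We denote the expected discounted reward by $V_G^{\mu,\nu}$, and set $Q_G^{\mu,\nu}=r_G+\gamma P_GV_G^{\mu,\nu}$. Both take values in $[0,H]$. The occupancy distribution is
$$d_G^{\mu,\nu}(z)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_G(z_t=z\mid s_0\sim\rho;\mu,\nu).$$

**Nash equilibrium.** A pair $(\mu^\star,\nu^\star)$ is an NE if
$$V^{\mu,\nu^\star}\le V^{\mu^\star,\nu^\star}\le V^{\mu^\star,\nu}\qquad\text{for all }\mu,\nu.\tag{2.1}$$
An NE exists, and all NEs share the same value $V^\star$ and Q-function $Q^\star$. They are exactly the pairs that play a saddle point of the matrix $Q^\star(s,\cdot,\cdot)$ at every state (Shapley, 1953). Let $V^{\mu,\star}=\min_\nu V^{\mu,\nu}$ and $V^{\star,\nu}=\max_\mu V^{\mu,\nu}$. We measure the quality of a pair by its duality gap
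$$\mathsf{gap}(\mu,\nu)=V^{\star,\nu}(\rho)-V^{\mu,\star}(\rho).$$

### 2.2 Offline dataset and function class

We observe $N$ independent transitions $(z_i,r_i,s_i')$, with $z_i\sim d_{\mathsf b}$, $r_i=r(z_i)$ and $s_i'\sim P(\cdot\mid z_i)$.

**Assumption 1 (Behavior data).** The distribution $d_{\mathsf b}$ is the occupancy distribution, started from $\rho$, of some joint behavior policy. This policy may be unknown, correlated and history dependent.

We use this assumption only through the flow equation
$$\sum_{a,b}d_{\mathsf b}(s,a,b)=(1-\gamma)\rho(s)+\gamma\sum_zd_{\mathsf b}(z)P(s\mid z).\tag{2.2}$$

The learner is given a finite class $\mathcal F\subset[0,H]^{\mathcal Z}$ and a tolerance $\xi\ge0$. A game $G$ is *$\xi$-realizable* if $\min_{f\in\mathcal F}\|f-Q_G^{\mu,\nu}\|_\infty\le\xi$ for all $\mu,\nu$.

**Assumption 2 (All-policy realizability).** The true game is $\xi$-realizable.

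The tolerance lets us treat infinite classes through nets. For example, if all Q-functions lie in a known $d$-dimensional linear space, one can take $\log|\mathcal F|\le d\log(1+2H/\xi)$ for any $\xi>0$.

To measure coverage, set $0/0=0$ and define
$$C^{\mu,\nu}=\max_z\frac{d^{\mu,\nu}(z)}{d_{\mathsf b}(z)}\ge1,\qquad C_{\mathsf{uni}}(\mu,\nu)=\sup_{\mu',\nu'}\max\{C^{\mu',\nu},C^{\mu,\nu'}\}.$$
For each $f\in\mathcal F$, fix a pair $(\mu_f,\nu_f)$ that plays a saddle point of $f(s,\cdot,\cdot)$ at every state. We use three coefficients:
$$C^\star=C_{\mathsf{uni}}(\mu^\star,\nu^\star),\qquad C_{\mathcal F}=\max_{f\in\mathcal F}C_{\mathsf{uni}}(\mu_f,\nu_f),\qquad C_{\mathsf{all}}=\sup_{\mu,\nu}C^{\mu,\nu}.$$
The first is the unilateral coefficient of Cui and Du (2022a), for any chosen NE. The second asks for unilateral coverage at every equilibrium proposed by $\mathcal F$. Both are at most the uniform coefficient $C_{\mathsf{all}}$.

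## 3 Algorithm and main theory

Our algorithm runs a finite list of tests on the data, selects a realizable game consistent with the outcomes, and reports the value of that game. Applying it with one player frozen leads to an equilibrium.

### 3.1 Algorithm design

**Modes.** A *mode* is a pair $(\mathcal U,\mathcal W)$. Here $\mathcal U$ contains either all policies of the max-player or just one, and likewise $\mathcal W$ for the min-player. Equilibria, the value and $C^\star$ are defined in a mode by restricting all policies and deviations to $\mathcal U$ and $\mathcal W$. For example, the value in mode $(\{\mu\},\text{all})$ is $V^{\mu,\star}(\rho)$. Fix a mode and define
$$(\mathsf{val}\,f)(s)=\max_{\mu\in\mathcal U}\min_{\nu\in\mathcal W}\ \mathbb E_{a\sim\mu(s),b\sim\nu(s)}f(s,a,b).$$

**Curved value scales.** Given $\varepsilon\in(0,H]$, let $\eta=\varepsilon/(8H^2)$ and $\lambda=\eta/4$. On $[0,H]$, define the increasing maps
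$$\phi(x)=x-\eta(H^2-x^2),\qquad\psi(x)=x+\eta(H^2-x^2).\tag{3.1}$$
Each differs from the identity by at most $\varepsilon/8$. Their curvature will absorb the sampling variance, so we never have to estimate a variance.

**Coupled value functions.** At a state $s$, the players can produce any value between the smallest and largest entry of $Q(s,\cdot,\cdot)$. Given two candidate Q-functions $f,g\in[0,H]^{\mathcal Z}$, we use this freedom to move their values toward each other whenever $g$ promises more than $f$. At each state, put
$$x_0=\psi(\mathsf{val}\,f),\quad x_1=\psi\big(\max_{a,b}f\big),\quad y_0=\phi(\mathsf{val}\,g),\quad y_1=\phi\big(\min_{a,b}g\big).$$
Define $v^+$ and $v^-$ by
$$\psi(v^+)=\max\{x_0,\min\{y_0,x_1\}\},\qquad\phi(v^-)=\min\{y_0,\max\{x_1,y_1\}\}.\tag{3.2}$$
Then $\mathsf{val}\,f\le v^+\le\max_{a,b}f$ and $\min_{a,b}g\le v^-\le\mathsf{val}\,g$. Also let
$$D(z)=\phi(g(z))-\psi(f(z)),\qquad m(s)=(y_1-x_1)_+,\qquad e(z)=D(z)_+-m(s).\tag{3.3}$$
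Here $D$ is the disagreement between the candidates, $m$ is the part that no choice of actions removes, and $e$ is the rest. We add the subscript $f,g$ when needed.

**Bellman tests.** For each $(f,g)\in\mathcal F^2$, define two functions of a transition $(z,r,s')$:
$$\begin{aligned}X^+_{f,g}&=\mathbf 1\{D(z)>0\}\,\psi'(f(z))\,\big(r+\gamma v^+(s')-f(z)\big),\\ X^-_{f,g}&=\mathbf 1\{D(z)>0\}\,\phi'(g(z))\,\big(g(z)-r-\gamma v^-(s')\big).\end{aligned}\tag{3.4}$$
Let $\iota=\log(4|\mathcal F|^2/\delta)$. A test $X$ *passes* if
$$\widehat T(X):=\frac1{\lambda N}\sum_{i=1}^N\log\big(1+\lambda X(z_i,r_i,s_i')\big)\ \le\ \tau:=\frac{\iota}{\lambda N}+4\xi.\tag{3.5}$$

**Plausible games.** A game $G$ *predicts* $X^+_{f,g}$ if $\|f-r_G-\gamma P_Gv^+_{f,g}\|_\infty\le3\xi$. It predicts $X^-_{f,g}$ if $\|g-r_G-\gamma P_Gv^-_{f,g}\|_\infty\le3\xi$. A game is *plausible* if it is $\xi$-realizable and every test it predicts passes.

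Let $\mathcal E$ be the set of functions $e_{f,g}$ for which both $X^+_{f,g}$ and $X^-_{f,g}$ pass. With $\max\emptyset=0$, define
$$\Gamma_G(\mu,\nu)=\max_{e\in\mathcal E}\langle d_G^{\mu,\nu},e\rangle,\qquad\sigma(G,\mu,\nu)=\sup_{\mu'\in\mathcal U,\,\nu'\in\mathcal W}\max\{\Gamma_G(\mu',\nu),\Gamma_G(\mu,\nu')\}.\tag{3.6}$$
The score $\sigma$ measures how much unresolved disagreement a unilateral deviation can reach.

> **Algorithm 1: value estimation by coupled Bellman tests.**
> Input: a mode, $\varepsilon$ and $\delta$.
> 1. Run the $2|\mathcal F|^2$ tests (3.5).
> 2. Among all plausible games and their equilibria in the mode, choose $(\widehat G,\widetilde\mu,\widetilde\nu)$ whose score $\widehat\sigma$ is within $\tau$ of the infimum.
> 3. Return $\widehat v=V_{\widehat G}^{\widetilde\mu,\widetilde\nu}(\rho)$ and $\widehat\sigma$. Return zeros if no game is plausible.

**Final output.** Each player's policy is selected pessimistically.

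> **Algorithm 2: equilibrium learning.** Every call to Algorithm 1 uses accuracy $\varepsilon/2$ and failure probability $\delta/(2|\mathcal F|)$.
> 1. For each $f\in\mathcal F$, run Algorithm 1 in mode $(\{\mu_f\},\text{all})$. Let $\widehat\mu$ be the $\mu_f$ with the largest $\widehat v-2H\widehat\sigma$.
> 2. For each $f\in\mathcal F$, run Algorithm 1 in mode $(\text{all},\{\nu_f\})$. Let $\widehat\nu$ be the $\nu_f$ with the smallest $\widehat v+2H\widehat\sigma$.
> 3. Return $(\widehat\mu,\widehat\nu)$.

Neither algorithm uses the behavior policy or any concentrability coefficient.

### 3.2 Theoretical guarantees

Our main result is proved in Appendix B.

**Theorem 1.** *There is a universal constant $c_1$ such that the following holds. Suppose Assumptions 1 and 2 hold, and let $\varepsilon\in(0,H]$ and $\delta\in(0,\frac12]$. If*
$$N\ge c_1\frac{C_{\mathcal F}H^3}{\varepsilon^2}\log\frac{|\mathcal F|}{\delta},$$
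*then with probability at least $1-\delta$, Algorithm 2 returns a pair with*
$$\mathsf{gap}(\widehat\mu,\widehat\nu)\le\varepsilon+c_1C_{\mathcal F}H\xi.$$

**Remark 1.** For a $d$-dimensional linear space, a net with $\xi=H/N$ gives sample complexity $\widetilde O(C_{\mathsf{all}}\,dH^3/\varepsilon^2)$. No bounds on feature norms or covariance eigenvalues are needed.

The rate cannot be improved, even when the min-player has no choices. The proof is in Appendix D.

**Theorem 2.** *There is a universal constant $c_2>0$ such that the following holds. Let $\gamma\in[\frac12,1)$, $C\ge16$, $\varepsilon\in(0,H/72]$ and $M\in\mathbb N$. There is a class $\mathcal F$ with $|\mathcal F|=2^M$ and a family of instances satisfying Assumptions 1 and 2 with $\xi=0$ and $C_{\mathsf{all}}\le C$. If $N\le c_2CH^3M/\varepsilon^2$, then every algorithm has duality gap above $\varepsilon$ with probability at least $1/7$ on some instance of this family.*

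We turn to partial coverage. To estimate the value, unilateral coverage of one equilibrium is enough (Appendix B).

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. Fix a mode with value $v^\star$ and unilateral coefficient $C^\star$. If $N\ge1024\,C^\star H^3\iota/\varepsilon^2$, then with probability at least $1-\delta$, Algorithm 1 satisfies*
$$|\widehat v-v^\star|\le\varepsilon+96\,C^\star H\xi.$$

With both players frozen, Theorem 3 is a guarantee for off-policy evaluation that requires coverage of the target pair only.

Finding an equilibrium under the same coverage is intractable (Appendix E).

**Theorem 4.** *Let $\gamma\in[\frac12,1)$. In each case below there is a family of games with $A=B=2$ that share a state space, an initial state, a behavior policy, and a nine-dimensional linear space containing all of their Q-functions. Every algorithm, even one that knows these shared objects, has expected duality gap at least $H/300$ on some game of the family.*

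1. *(Transitions.) Here $S=2K+7$ for any even $K\ge2048$, every NE satisfies $C_{\mathsf{uni}}\le32$, and the data are $N\le\sqrt K/4$ transitions satisfying Assumption 1.*
2. *(Trajectories.) Here some NE satisfies $C_{\mathsf{uni}}\le32$, and the data are $N\le2^{H-5}$ complete trajectories of the behavior policy.*

**Remark 2.** Algorithm 2 retains a guarantee when $C_{\mathcal F}=\infty$. By (B.7), $\widehat\mu$ competes with every unilaterally covered $\mu_f$, against each opponent $\nu$ for which $(\widehat\mu,\nu)$ is covered.

The obstruction in Theorem 4 is due to the opponent. To state the one-player result, let $B=1$ and let $\mathcal K$ be the convex hull of $\{\psi(f):f\in\mathcal F\}$. Call a finite set $\mathcal G\subset\mathbb R^{\mathcal Z}$ a *randomized $\zeta$-net* if for each $g\in\mathcal K$ there is a random $\widetilde g\in\mathcal G$ with
$$\mathbb E\max_a|\widetilde g(s,a)-g(s,a)|\le\zeta\qquad\text{for all }s.$$

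**Theorem 5.** *Let $B=1$, suppose Assumptions 1 and 2 hold, and let $\mathcal G$ be a randomized $\zeta$-net. Fix $C\ge1$, $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. If*
$$N\ge74\,\frac{CH^3}{\varepsilon^2}\log\frac{2|\mathcal F|^2|\mathcal G|^2}{\delta},$$
*then with probability at least $1-\delta$, the policy $\widehat\pi$ defined in Appendix F satisfies*
$$V^\pi(\rho)-V^{\widehat\pi}(\rho)\le\varepsilon+CH(4\xi+3\zeta)\qquad\text{for every }\pi\text{ with }C^\pi\le C.$$

**Remark 3.** The averages of $k$ functions $\psi(f)$ always form a randomized net with $\zeta=H\sqrt{\log(2A)/(2k)}$. To see this, sample $k$ terms from the convex combination and apply Hoeffding's maximal inequality. Taking $\zeta=\varepsilon/(CH)$ gives sample complexity
$$O\big(C^3H^7\log(2A)\log(2|\mathcal F|/\delta)/\varepsilon^4\big)$$
for an arbitrary finite class. For a $d$-dimensional linear class, $\mathcal K$ has dimension $O(d^2)$, which gives $\widetilde O(Cd^2H^3/\varepsilon^2)$.

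The closest earlier result is that of Tkachuk et al. (2024). It concerns finite-horizon MDPs with linear all-policy realizability and uniform coverage, and uses $\widetilde O(C^4H^7d^4/\varepsilon^2)$ trajectories. Tkachuk et al. (2025) tighten that analysis and treat policy evaluation under the same assumptions. Identifying the horizon with the effective horizon, our results go further in four ways.

- They use unlinked transitions. The earlier method needs trajectories in order to skip over states.
- They give the minimax rate, up to a constant factor for finite classes.
- They apply to arbitrary function classes and to games.
- They allow partial coverage for evaluation and for one-player optimization, and they show that it is insufficient for finding equilibria.

## 4 Related works

**Offline Markov games.** The tabular theory is due to Cui and Du (2022a,b) and Yan et al. (2022). Zhong et al. (2022) and Xiong et al. (2023) treat linear Markov games, which satisfy Assumption 2. Zhang et al. (2023) handle general classes under completeness. In these works, unilateral coverage plays the role that single-policy coverage plays in MDPs. Theorems 4 and 5 show that this analogy fails under realizability alone. Theorem 1 does not subsume (1.1), since it needs more coverage and the tabular class has dimension $SAB$.

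**Offline RL without completeness.** The standard analyses assume completeness (Munos and Szepesvári, 2008; Chen and Jiang, 2019; Xie et al., 2021), as does recent work on their horizon dependence (arXiv:2612.22753). Completeness can be traded for stronger coverage (Xie and Jiang, 2021) or for a realizable density ratio (Zhan et al., 2022). Liu et al. (2026) show that $Q^\star$-realizability and completeness together do not suffice under partial coverage.

The first lower bound of Foster et al. (2022) shows that Assumption 1 cannot be dropped from Theorem 1. Their second uses data from the first two time steps of a policy, which also falls outside Assumption 1. The finite-horizon bound of Jia et al. (2024) shows that realizing only the target policy is not enough for evaluation.

**Techniques.** Several ingredients come from earlier work.

- Weisz et al. (2023) identified the range of action values at a state as the key quantity under all-policy realizability.
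- Stability along the data distribution underlies the analysis of temporal-difference learning by Tsitsiklis and Van Roy (1997).
- Testing on the set where one hypothesis exceeds another follows Yatracos (1985). The statistic (3.5) is of the kind used by Catoni (2012) and Waudby-Smith and Ramdas (2024).
- The curvature in (3.1) takes the place of the total-variance argument of Azar et al. (2013), whose chain we also use in Theorem 2.
- The auxiliary best responses in Lemma 2 follow Yan et al. (2022).
- Theorem 5 uses the Lagrangian lower bound of Jiang and Huang (2020), and Remark 3 is Maurey's sampling argument.
- Theorem 4 adapts the hidden subsets of Foster et al. (2022), and the idea of Jia et al. (2024) of hiding information from trajectories by re-randomization.

To our knowledge, the coupling (3.2) and the resulting Lemmas 3 and 4 are new.

## 5 Discussion

When transitions come from a behavior policy, realizability of all policy pairs suffices to solve zero-sum Markov games at the minimax rate. Under unilateral coverage it still determines the value, but it no longer identifies a safe policy. A lone agent can imitate the data wherever its choice appears irrelevant. It cannot make an opponent do the same.

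Several questions remain open. Algorithm 1 searches over all realizable games, and we do not know an efficient implementation, even for linear features. We do not know whether $\log|\mathcal G|$ can be removed from Theorem 5. We have also not shown that the dependence on $\xi$, or the rate for value estimation, is optimal.

## Appendix A. Additional notation

We write $\mathbb E_{\mathsf b}$ for expectation over one transition $(z,r,s')$ from the data distribution, where $z=(s,a,b)$. At a fixed state, $\mathbb E_{\mu,\nu}$ averages over $a\sim\mu(s)$ and $b\sim\nu(s)$. When $B=1$, we write $f(s,\pi)=\mathbb E_{a\sim\pi(s)}f(s,a)$ and $f(\rho,\pi)=\mathbb E_{s\sim\rho}f(s,\pi)$.

## Appendix B. Proof of Theorems 1 and 3

The proof has three steps.

1. Any two realizable games can be coupled through a pair $(f,g)\in\mathcal F^2$, with each game predicting one of the pair's tests.
2. If both tests pass, then $e$ is small under $d_{\mathsf b}$ and $m$ is small under $\rho$.
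3. These two quantities control the difference between the values of the games.

### B.1 Preliminary facts

By (2.2), every $v:\mathcal S\to\mathbb R$ satisfies
$$\mathbb E_{\mathsf b}[v(s)-\gamma v(s')]=(1-\gamma)v(\rho).\tag{B.1}$$
The same flow equation for $d_G^{\mu,\nu}$ gives
$$V_G^{\mu,\nu}(\rho)-v(\rho)=H\sum_zd_G^{\mu,\nu}(z)\big[r_G(z)+\gamma(P_Gv)(z)-v(s)\big].\tag{B.2}$$

On $[0,H]$, the map $\phi$ is convex with $\phi'\in[1,\frac54]$, and $\psi$ is concave with $\psi'\in[\frac34,1]$. The function $h(x)=H^2-x^2$ is concave and nonnegative there. For $r\in[0,1]$ and $x\in[0,H]$, writing $r+\gamma x=(1-\gamma)Hr+\gamma x$ shows that $h(r+\gamma x)\ge\gamma h(x)$. Hence
$$\phi(r+\gamma x)\le r+\gamma\phi(x),\qquad\psi(r+\gamma x)\ge r+\gamma\psi(x).\tag{B.3}$$

The next two lemmas are proved in Appendix C.

**Lemma 1.** *Let $X$ be a fixed function of a transition with $|\lambda X|\le\frac12$, and let $u>0$. With probability at least $1-2\exp(-u)$,*
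$$\mathbb E_{\mathsf b}[X-2\lambda X^2]-\frac{u}{\lambda N}\le\widehat T(X)\le\mathbb E_{\mathsf b}X+\frac{u}{\lambda N}.$$

**Lemma 2.** *For all $f,g\in[0,H]^{\mathcal Z}$, the functions in (3.2) and (3.3) have the following properties.*

*(a) We have $e\ge0$ and $\phi(v^-)-\psi(v^+)\le m$.*

*(b) For every $\nu\in\mathcal W$ there is $\mu_0\in\mathcal U$ with $v^+\le\mathbb E_{\mu_0,\nu}[f+2e]$ at all states.*

*(c) For every $\mu\in\mathcal U$ there is $\nu_0\in\mathcal W$ with $v^-\ge\mathbb E_{\mu,\nu_0}[g-2e]$ at all states.*

*(d) If $f$ and $g$ each change by at most $t$ in sup norm, then $v^+$ and $v^-$ change by at most $2t$.*

### B.2 Step 1: coupling two realizable games

**Lemma 3.** *If $G$ and $G'$ are $\xi$-realizable, there is $(f,g)\in\mathcal F^2$ such that $G$ predicts $X^+_{f,g}$ and $G'$ predicts $X^-_{f,g}$.*

*Proof.* For $V,V'\in[0,H]^{\mathcal S}$, put $Q=r_G+\gamma P_GV$ and $Q'=r_{G'}+\gamma P_{G'}V'$. The map
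$$(V,V')\mapsto\big(v^+_{Q,Q'},\,v^-_{Q,Q'}\big)$$
sends $[0,H]^{\mathcal S}\times[0,H]^{\mathcal S}$ to itself, and it is continuous by Lemma 2(d). By Brouwer's theorem it has a fixed point $(V,V')$.

At each state, $V(s)$ lies between the smallest and largest entry of $Q(s,\cdot,\cdot)$. The set $\Delta(\mathcal A)\times\Delta(\mathcal B)$ is connected, so some pair $(\mu,\nu)$ satisfies $V=\mathbb E_{\mu,\nu}Q$ at every state. This pair need not belong to the mode. The identity is the Bellman equation of $(\mu,\nu)$, so $Q=Q_G^{\mu,\nu}$. In the same way, $Q'$ is the Q-function of some pair in $G'$.

Choose $f,g\in\mathcal F$ within $\xi$ of $Q$ and $Q'$, respectively. By Lemma 2(d),
$$\|f-r_G-\gamma P_Gv^+_{f,g}\|_\infty\le\|f-Q\|_\infty+\|v^+_{Q,Q'}-v^+_{f,g}\|_\infty\le3\xi.$$
The same bound holds for $g$ and $v^-_{f,g}$ in $G'$. ∎

### B.3 Step 2: consequences of passing the tests

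Each test satisfies $|\lambda X|\le\frac54\lambda H\le\frac12$. Apply Lemma 1 with $u=\iota$ to all $2|\mathcal F|^2$ tests. We work on the resulting event, which has probability at least $1-\delta$.

If $G_0$ predicts $X$, then conditioning on $z$ gives $\mathbb E_{\mathsf b}X\le\frac54\cdot3\xi\le4\xi$, so $X$ passes. Thus **the true game is plausible**. Moreover, every passing test satisfies
$$\mathbb E_{\mathsf b}[X-2\lambda X^2]\le2\tau.\tag{B.4}$$

**Lemma 4.** *If $X^+_{f,g}$ and $X^-_{f,g}$ both pass, then*
$$\mathbb E_{\mathsf b}[e(z)]+(1-\gamma)m(\rho)\le4\tau.$$

*Proof.* Let $Y^\pm=r+\gamma v^\pm(s')\in[0,H]$, and abbreviate $f=f(z)$ and $g=g(z)$. Since $\phi$ and $\psi$ are quadratic,
$$\begin{aligned}\phi(g)-\phi(Y^-)&=\phi'(g)(g-Y^-)-\eta(g-Y^-)^2,\\ \psi(Y^+)-\psi(f)&=\psi'(f)(Y^+-f)-\eta(Y^+-f)^2.\end{aligned}$$
By (B.3) and Lemma 2(a),
$$\phi(Y^-)-\psi(Y^+)\le\gamma\big[\phi(v^-(s'))-\psi(v^+(s'))\big]\le\gamma m(s').$$
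The three left-hand sides sum to $D(z)$. Add the three relations and multiply by $\mathbf 1\{D(z)>0\}$. Using $m\ge0$ and $2\lambda(5/4)^2\le\eta$, we obtain
$$D(z)_+\le\gamma m(s')+\big[X^+-2\lambda(X^+)^2\big]+\big[X^--2\lambda(X^-)^2\big].$$
Taking expectations and applying (B.4) and then (B.1) gives
$$\mathbb E_{\mathsf b}[D(z)_+]\le\gamma\,\mathbb E_{\mathsf b}[m(s')]+4\tau=\mathbb E_{\mathsf b}[m(s)]-(1-\gamma)m(\rho)+4\tau.$$
The claim follows because $e=D_+-m$. ∎

Both $e$ and $m$ are nonnegative. Lemma 4 therefore implies that, in the true game,
$$\Gamma_{G_0}(\mu,\nu)\le4\tau C^{\mu,\nu}\qquad\text{for all }\mu,\nu.\tag{B.5}$$

### B.4 Step 3: comparing values

**Lemma 5.** *Let $G$ and $G'$ be plausible, and let $\mu\in\mathcal U$ and $\nu\in\mathcal W$. There are $\mu_0\in\mathcal U$ and $\nu_0\in\mathcal W$ such that*
$$V_{G'}^{\mu,\nu_0}(\rho)-V_G^{\mu_0,\nu}(\rho)\le\frac\varepsilon4+6H\tau+2H\big[\Gamma_{G'}(\mu,\nu_0)+\Gamma_G(\mu_0,\nu)\big].$$

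*Proof.* Take $(f,g)$ from Lemma 3. Both of its tests pass, because both games are plausible. Hence $e\in\mathcal E$, and Lemma 4 gives $m(\rho)\le4H\tau$.

Take $\mu_0$ and $\nu_0$ from Lemma 2(b) and (c). Since $G$ predicts $X^+_{f,g}$, at every state
$$v^+\le\mathbb E_{\mu_0,\nu}\big[r_G+\gamma P_Gv^++3\xi+2e\big].$$
Apply (B.2), and argue symmetrically in $G'$. This gives
$$\begin{aligned}v^+(\rho)&\le V_G^{\mu_0,\nu}(\rho)+3H\xi+2H\Gamma_G(\mu_0,\nu),\\ v^-(\rho)&\ge V_{G'}^{\mu,\nu_0}(\rho)-3H\xi-2H\Gamma_{G'}(\mu,\nu_0).\end{aligned}$$
Lemma 2(a) and (3.1) give $v^--v^+\le m+\varepsilon/4$. Combine these bounds and use $6\xi\le2\tau$. ∎

**Proof of Theorem 3.** The true game is plausible, and its equilibrium has score at most $4C^\star\tau$ by (B.5). Hence $\widehat\sigma\le5C^\star\tau$.

Apply Lemma 5 with $(G,G',\mu,\nu)=(G_0,\widehat G,\widetilde\mu,\nu^\star)$. By the equilibrium inequalities in the two games, the left-hand side is at least $\widehat v-v^\star$. With $(\widehat G,G_0,\mu^\star,\widetilde\nu)$ instead, it is at least $v^\star-\widehat v$. In both cases the bracket is at most $\widehat\sigma+4C^\star\tau\le9C^\star\tau$. Therefore
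$$|\widehat v-v^\star|\le\frac\varepsilon4+24C^\star H\tau=\frac\varepsilon4+\frac{768\,C^\star H^3\iota}{\varepsilon N}+96\,C^\star H\xi.\tag{B.6}$$
The condition on $N$ makes the middle term at most $3\varepsilon/4$. ∎

**Proof of Theorem 1.** With probability at least $1-\delta$, the event of Step 2 holds in all $2|\mathcal F|$ calls. In these calls the accuracy is $\varepsilon/2$ and
$$\tau=\frac{64H^2\log(8|\mathcal F|^3/\delta)}{\varepsilon N}+4\xi.$$
Let $I(\mu)=\widehat v-2H\widehat\sigma$ be the index computed for a candidate $\mu$, and put $C^{\mu,\star}=\sup_\nu C^{\mu,\nu}$. From (B.6) and $\widehat\sigma\le5C^{\mu,\star}\tau$,
$$I(\mu)\ge V^{\mu,\star}(\rho)-\varepsilon/8-34H\tau C^{\mu,\star}.$$
Next, apply Lemma 5 with $G=G_0$, $G'=\widehat G$ and an arbitrary $\nu$. In this mode $\mu_0=\mu$. We also have $\widehat v\le V_{\widehat G}^{\mu,\nu_0}(\rho)$ and $\Gamma_{\widehat G}(\mu,\nu_0)\le\widehat\sigma$. Together with (B.5), this yields
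$$I(\mu)\le V^{\mu,\nu}(\rho)+\varepsilon/8+14H\tau C^{\mu,\nu}.$$
Since $\widehat\mu$ maximizes $I$, for every $f\in\mathcal F$ and every $\nu$,
$$V^{\mu_f,\star}(\rho)-V^{\widehat\mu,\nu}(\rho)\le\frac\varepsilon4+H\tau\big(34\,C^{\mu_f,\star}+14\,C^{\widehat\mu,\nu}\big).\tag{B.7}$$

Choose $f$ within $\xi$ of $Q^\star$. For every $\nu$ we then have $\mathbb E_{\mu_f,\nu}Q^\star\ge V^\star-2\xi$ at all states. By (B.2), $V^{\mu_f,\star}(\rho)\ge V^\star(\rho)-2H\xi$. Both coefficients in (B.7) are at most $C_{\mathcal F}$, so
$$V^\star(\rho)-V^{\widehat\mu,\star}(\rho)\le\varepsilon/4+48C_{\mathcal F}H\tau+2H\xi.$$
The same bound holds for $V^{\star,\widehat\nu}(\rho)-V^\star(\rho)$, using Lemma 5 with $G=\widehat G$, $G'=G_0$ and an arbitrary $\mu$. Adding the two bounds,
$$\mathsf{gap}(\widehat\mu,\widehat\nu)\le\frac\varepsilon2+\frac{6144\,C_{\mathcal F}H^3\log(8|\mathcal F|^3/\delta)}{\varepsilon N}+388\,C_{\mathcal F}H\xi.$$
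The theorem follows for a large enough $c_1$. ∎

## Appendix C. Auxiliary lemmas for Theorems 1 and 3

### C.1 Proof of Lemma 1

By independence,
$$\mathbb E\exp\big(\lambda N\widehat T(X)\big)=(1+\lambda\mathbb E_{\mathsf b}X)^N\le\exp(\lambda N\,\mathbb E_{\mathsf b}X).$$
For $x\ge-\frac12$ we have $(1+x)^{-1}=1-x+x^2/(1+x)\le1-x+2x^2$. Hence
$$\mathbb E\exp\big(-\lambda N\widehat T(X)\big)\le\exp\big(-\lambda N\,\mathbb E_{\mathsf b}[X-2\lambda X^2]\big).$$
Apply Markov's inequality to each bound. ∎

### C.2 Proof of Lemma 2

Fix a state, and recall that $x_0\le x_1$ and $y_1\le y_0$. Every joint action has $D\ge y_1-x_1$, so $e\ge0$. There are two cases.

- If $y_0\le x_1$, then $m=0$, $\psi(v^+)=\max\{x_0,y_0\}$ and $\phi(v^-)=y_0$.
- If $y_0>x_1$, then $\psi(v^+)=x_1$ and $\phi(v^-)=x_1+m\le y_0$.

In both cases (a) holds, and also
$$\psi(v^+)\le\max\{x_0,y_0-m\},\qquad\phi(v^-)\ge\min\{y_0,x_0+m\}.\tag{C.1}$$

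*Part (b).* If $\psi(v^+)\le x_0$, let $\mu_0(s)$ be a best response to $\nu(s)$ in the matrix $f$, within the mode. Then $v^+\le\mathsf{val}\,f\le\mathbb E_{\mu_0,\nu}f$.

Otherwise, let $\mu_0(s)$ be a best response to $\nu(s)$ in the matrix $g$. Writing $\mathbb E=\mathbb E_{\mu_0,\nu}$ and using Jensen's inequality twice,
$$y_0\le\phi(\mathbb Eg)\le\mathbb E\phi(g)\le\mathbb E\psi(f)+\mathbb ED_+\le\psi(\mathbb Ef)+\mathbb Ee+m.$$
By (C.1), $\psi(v^+)\le\psi(\mathbb Ef)+\mathbb Ee$. Since $\psi'\ge\frac34$, part (b) follows.

*Part (c).* If $\phi(v^-)\ge y_0$, let $\nu_0(s)$ be a best response to $\mu(s)$ in the matrix $g$. Then $v^-\ge\mathsf{val}\,g\ge\mathbb E_{\mu,\nu_0}g$.

Otherwise, let $\nu_0(s)$ be a best response in the matrix $f$. With $\mathbb E=\mathbb E_{\mu,\nu_0}$,
$$x_0\ge\psi(\mathbb Ef)\ge\mathbb E\psi(f)\ge\mathbb E\phi(g)-\mathbb ED_+\ge\phi(\mathbb Eg)-\mathbb Ee-m.$$
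By (C.1), $\phi(v^-)\ge\phi(\mathbb Eg)-\mathbb Ee$. Since $\phi'\ge1$, part (c) follows.

*Part (d).* The maps $\mathsf{val}$, $\max$ and $\min$ are nonexpansive in sup norm. The right-hand sides of (3.2) therefore change by at most $\frac54t$. The inverses of $\phi$ and $\psi$ are $\frac43$-Lipschitz, and $\frac43\cdot\frac54<2$. ∎

## Appendix D. Proof of Theorem 2

### D.1 A family of hard instances

Let $A=3$ and $B=1$, and set
$$\alpha=\frac{36\varepsilon}H\le\frac12,\qquad\alpha'=\frac{\alpha\gamma}{1+\gamma}\in\Big[\frac\alpha3,\frac\alpha2\Big],\qquad p_\pm=\gamma\pm\frac\alpha H,\qquad\beta=\frac4C\le\frac14.$$
Note that $1-\gamma p_\pm=(1-\gamma^2)(1\mp\alpha')$.

Instances are indexed by $\theta\in\{0,1\}^M$. The states are $s_i$, $(i,0)$ and $(i,1)$ for $i\in[M]$, together with an absorbing state $\bot$. The distribution $\rho$ is uniform on the $s_i$.

- At $s_i$, action $a\in\{0,1\}$ leads to $(i,a)$, and action 2 leads to $\bot$.
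- Under every action, $(i,a)$ repeats with probability $p_+$ if $a=\theta_i$, and with probability $p_-$ otherwise. With the remaining probability it moves to $\bot$.
- The reward is 1 at the states $(i,a)$ and 0 elsewhere.
- At $s_i$, the behavior policy plays $\theta_i$, $1-\theta_i$ and 2 with probabilities $\beta(1-\alpha')$, $\beta(1+\alpha')$ and $1-2\beta$. Elsewhere it is uniform.

The Q-function does not depend on the policy. The $2^M$ Q-functions thus form a class $\mathcal F$ with $\xi=0$. For any policy, the density ratio is at most $4/(3\beta)$ at $s_i$, at most $4/\beta=C$ at $(i,a)$, and at most $3/(1-2\beta)\le6$ at $\bot$. Hence $C_{\mathsf{all}}\le C$.

At $s_i$, any action other than $\theta_i$ loses at least
$$\frac{\gamma}{1-\gamma^2}\Big(\frac1{1-\alpha'}-\frac1{1+\alpha'}\Big)\ge\frac H3\cdot\frac{2\alpha}3=8\varepsilon.$$
The duality gap is therefore at least $8\varepsilon W$, where $W=\frac1M\sum_i\big(1-\widehat\mu(\theta_i\mid s_i)\big)$.

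### D.2 The information bound

The behavior policy was chosen so that each state $(i,a)$ has occupancy $\frac{\gamma\beta}{(1+\gamma)M}\le\frac\beta{2M}$, whatever $\theta$ is. Flipping $\theta_i$ thus changes only the action probabilities at $s_i$ and the transitions from $(i,0)$ and $(i,1)$. Since $p_\pm(1-p_\pm)\ge1/(8H)$, the $\chi^2$-divergence for one sample is at most
$$2\cdot\frac{\beta}{MH}\cdot\frac{(2\alpha')^2}{3/4}+2\cdot\frac\beta{2M}\cdot8H\Big(\frac{2\alpha}H\Big)^2\le\frac{35\beta\alpha^2}{MH}.$$
This also bounds the Kullback–Leibler divergence for one sample. With $c_2=1/(4\cdot10^5)$, the divergence for the whole dataset is at most $\frac12$. By Pinsker's inequality, so is the total variation distance.

Under a uniform prior on $\theta$, each term of $W$ then has mean at least $\frac14$. Since $W\le1$, we get $\mathbb P(W>\frac18)\ge\frac17$. The same bound must hold for some fixed $\theta$. ∎

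## Appendix E. Proof of Theorem 4

The max-player chooses between two branches. Each ends in a state where the min-player has an action that is never logged. In the safe branch, this action is harmless and the state can be avoided. The data do not reveal which branch is safe.

### E.1 A family of hard games

In case 1, let $\ell=1$. In case 2, let $\ell=\lfloor H\rfloor$ and $K=2048\,\ell\,4^\ell$. Both action sets are $\{0,1\}$.

The states are the initial state $s_0$, two absorbing states $\top$ and $\bot$, and two branches $j\in\{0,1\}$. Branch $j$ has an entrance $u_j$, then $\ell$ layers of $K$ states each, and then an exit $t_j$. The reward is 1 everywhere, except that it is 0 at $\bot$ and when $a=1$ is played at an entrance.

A game is specified by the safe branch $\theta\in\{0,1\}$ and by a coloring of each layer of that branch, with $K/2$ states of color 0 and $K/2$ of color 1.

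- **Initial state.** If $b=1$, the next state is $u_a$. If $b=0$, the next state is $\bot$ with probability $1/K$ when $a=\theta$, and with probability $2/K$ when $a\ne\theta$. Otherwise it is $\top$.
- **Branch $j\ne\theta$.** Regardless of the actions, play passes from $u_j$ through a uniformly random state of each layer. It then moves to $\top$ or $t_j$ with equal probability. At $t_j$, action $b=0$ leads to $\top$ and action $b=1$ leads to $\bot$.
- **Branch $\theta$.** At $u_\theta$, action $a$ leads to a uniform state of color $a$ in layer 1. In a layer $h<\ell$, action $a=0$ leads to a uniform state of the same color in layer $h+1$, and action $a=1$ leads to a uniform state of layer $h+1$. From layer $\ell$, color 0 leads to $\top$ and color 1 leads to $t_\theta$. All actions at $t_\theta$ lead to $\top$.

The behavior policy is uniform over joint actions, except that at the exits it plays $b=0$ and a uniform $a$.

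### E.2 Realizability and coverage

After $u_\theta$, all Q-values in the safe branch equal $H$. In the other branch $j$, let $q=\nu(1\mid t_j)$. Then $Q^{\mu,\nu}(t_j,a,b)=H-\gamma Hb$, and every Q-value in layer $h$ equals $H-\frac12q\gamma^{\ell-h+2}H$. At $u_j$ the same formula holds with $h=0$, minus $a$.

Away from $s_0$, we therefore have $Q^{\mu,\nu}=Q_0-\varphi_j-q\varphi_j'$, for five functions $Q_0,\varphi_0,\varphi_0',\varphi_1,\varphi_1'$ that do not depend on the game. Adding the indicators of the four joint actions at $s_0$ gives the required nine-dimensional space.

At $s_0$,
$$Q^\star(s_0,\theta,0)=H-\frac{\gamma H}K,\qquad Q^\star(s_0,\theta,1)=H,\qquad Q^\star(s_0,1-\theta,0)=H-\frac{2\gamma H}K.$$
Thus $(\theta,0)$ is a strict saddle point, and every NE plays it. Every NE also plays $a=0$ at $u_\theta$. When $\ell>1$, choose an NE that plays $a=0$ throughout the safe branch. When $\ell=1$, actions in the layer have no effect, so the following applies to every NE.

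A unilateral deviation visits only $s_0$, $u_\theta$, the states of color 0, $\top$ and $\bot$. The ratios of its state occupancies to those of the behavior policy are at most $1$, $4$, $8$, $4$ and $8/3$, respectively. For example, a state of color 0 is reached with probability at most $2/K$, against $1/(4K)$ under the behavior policy, and at the same time step. The behavior policy is uniform over four joint actions at all these states, so $C_{\mathsf{uni}}\le32$.

### E.3 The data do not reveal the safe branch

Let $\mathbb P_\theta$ be the law of the data when the colorings are independent and uniformly random. Define a reference game in which both branches follow the dynamics of the unsafe branch, and $b=0$ at $s_0$ leads to $\bot$ with probability $3/(2K)$. Let $\mathbb P_{\mathsf{ref}}$ be its data law.

Under the behavior policy, the law of $z_t$ is the same in all these games, for each $t$. Likelihood ratios thus involve only transition probabilities.

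In both cases, each of the $N$ data items contains at most one state from each layer. Call a dataset *typical* if the following hold.

1. No layer state appears in two different items.
2. There is no transition from $s_0$ to $\bot$.
3. In case 2, every trajectory that enters a branch plays $a=1$ in one of the layers $1,\dots,\ell-1$.

Put $\kappa=0$ in case 1 and $\kappa=N2^{1-\ell}$ in case 2. Under $\mathbb P_{\mathsf{ref}}$, a dataset is atypical with probability at most $\ell N^2/(2K)+N/K+\kappa$.

Fix a typical dataset and a coloring, and consider the likelihood ratio against $\mathbb P_{\mathsf{ref}}$. Each transition from $s_0$ contributes a factor of at least $1-1/K$. Three other kinds of transitions contribute:

- those leaving $u_\theta$;
- those with $a=0$ between layers of branch $\theta$;
- those leaving layer $\ell$ of branch $\theta$.

Each gives a factor of 2 times the indicator of a linear equation over $\mathbb F_2$ in the colors. The equation either fixes one color or equates two consecutive colors. All remaining factors equal 1.

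These equations are linearly independent. Different items involve disjoint states, by condition 1. In case 1, each item gives at most one equation. In case 2, condition 3 breaks the chain of equalities between the first and last color of each trajectory. If the colors were independent fair bits, the product of these factors would therefore have mean 1.

Under a uniformly random balanced coloring, any pattern on $n\le N$ given states of a layer has probability at least
$$\prod_{i=0}^{n-1}\frac{K/2-i}{K}\ge2^{-n}\Big(1-\frac{N^2}K\Big).$$
So on typical datasets,
$$\frac{\mathbb P_\theta}{\mathbb P_{\mathsf{ref}}}\ge\Big(1-\frac1K\Big)^N\Big(1-\frac{N^2}K\Big)^\ell\ge1-\frac NK-\frac{\ell N^2}K.$$
It follows that $\mathsf{TV}(\mathbb P_\theta,\mathbb P_{\mathsf{ref}})\le4\ell N^2/K+\kappa$. The assumptions on $N$ make this at most $\frac14$ in both cases. Hence $\mathsf{TV}(\mathbb P_0,\mathbb P_1)\le\frac12$.

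### E.4 The resulting duality gap

By the last bound, for any algorithm there is a game in the family with $\mathbb E[\widehat\mu(1-\theta\mid s_0)]\ge\frac14$.

Let the min-player always play $b=1$. If the unsafe branch is chosen, play reaches $\bot$ at time $\ell+3$ with probability $\frac12$. Since $\gamma\ge\frac12$ and $\ell\le H$, we have $\gamma^{\ell+3}\ge\frac1{32}$. Therefore
$$\mathbb E[\mathsf{gap}(\widehat\mu,\widehat\nu)]\ge V^\star(s_0)-\mathbb E[V^{\widehat\mu,\star}(s_0)]\ge\frac H{256}-\frac HK\ge\frac H{300}.\qquad∎$$

## Appendix F. Proof of Theorem 5

### F.1 The algorithm

For $g\in\mathcal G$, let $\pi_g$ be a deterministic greedy policy. Define
$$\Pi=\{\pi_g:g\in\mathcal G\},\qquad\mathcal H=\{\mathbf 1\{f>g\}:f\in\mathcal F,\ g\in\mathcal G\}.$$
For $p\in\Delta(\Pi)$, let $\bar\pi_p$ be the stationary policy obtained by averaging at each state. For $q\in\Delta(\mathcal H)$, let $\bar w_q$ be the averaged function. For $\pi\in\Pi$, $w\in\mathcal H$ and $f\in\mathcal F$, put
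$$Z_{\pi,w,f}=w(z)\,\psi'(f(z))\big(r+\gamma f(s',\pi)-f(z)\big),$$
and let
$$\widehat{\mathcal L}(p,q,f)=f(\rho,\bar\pi_p)+CH\,\mathbb E_{\pi\sim p,\,w\sim q}\,\widehat T(Z_{\pi,w,f}),$$
where $\pi$ and $w$ are drawn independently. The algorithm finds $(\widehat p,\widehat q)$ maximizing $\min_{f\in\mathcal F}\widehat{\mathcal L}(p,q,f)$ and returns $\widehat\pi=\bar\pi_{\widehat p}$.

Set $\tau_0=\log(2|\mathcal F|^2|\mathcal G|^2/\delta)/(\lambda N)$. With probability at least $1-\delta$, Lemma 1 holds with deviation $\tau_0$ for every $Z_{\pi,w,f}$. We work on this event.

### F.2 Step 1: the objective is pessimistic

Given $p$, choose $f\in\mathcal F$ within $\xi$ of $Q^{\bar\pi_p}$. For any $q$,
$$\mathbb E_{\pi\sim p,\,w\sim q}\,\mathbb E_{\mathsf b}Z_{\pi,w,f}=\mathbb E_{\mathsf b}\big[\bar w_q\,\psi'(f)\big(r+\gamma f(s',\bar\pi_p)-f(z)\big)\big]\le2\xi.$$
Hence
$$\min_f\widehat{\mathcal L}(p,q,f)\le V^{\bar\pi_p}(\rho)+CH(3\xi+\tau_0).\tag{F.1}$$

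### F.3 Step 2: passing to a population objective

For $g\in\mathcal K$, write $v_g=\max_ag(\cdot,a)$ and define
$$\begin{aligned}\mathcal L(p,q,g)&=g(\rho,\bar\pi_p)+CH\,\mathbb E_{\mathsf b}\big[\bar w_q\big(r+\gamma g(s',\bar\pi_p)-g(z)\big)\big],\\ \Phi(q,g)&=v_g(\rho)+CH\,\mathbb E_{\mathsf b}\big[\bar w_q\big(r+\gamma v_g(s')-g(z)\big)\big].\end{aligned}$$
Let $Z=Z_{\pi,w,f}$ and $Y=r+\gamma f(s',\pi)$. The quadratic expansion of $\psi$, the bound $2\lambda\le\eta$ and (B.3) give
$$Z-2\lambda Z^2\ge w\big(\psi(Y)-\psi(f(z))\big)\ge w\big(r+\gamma\psi(f(s',\pi))-\psi(f(z))\big).$$
Each $\pi\in\Pi$ is deterministic, and $f\ge\psi(f)-\varepsilon/8$. Lemma 1 therefore yields
$$\widehat{\mathcal L}(p,q,f)\ge\mathcal L(p,q,\psi(f))-\varepsilon/8-CH\tau_0.\tag{F.2}$$

### F.4 Step 3: every covered policy has a certificate

Fix any policy $\pi^\dagger$ with $C^{\pi^\dagger}\le C$, and put $J=V^{\pi^\dagger}(\rho)$.

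**Lemma 6.** *For every $g\in\mathcal K$ there is $q$ with $\Phi(q,g)\ge J-CH(\xi+\zeta)$.*

*Proof.* By Brouwer's theorem, there is $V\in[0,H]^{\mathcal S}$ such that, with $Q=r+\gamma PV$, each $V(s)$ is the point of $[\min_aQ(s,a),\max_aQ(s,a)]$ closest to $v_g(s)$. As in Lemma 3, $Q$ is the Q-function of a policy. Choose $f\in\mathcal F$ within $\xi$ of $Q$.

In this proof only, let $D=Q-g$ and $m=(V-v_g)_+$. We claim that at every $(s,a)$,
$$D_+-m\ge0\qquad\text{and}\qquad Q-V\le D_+-m.$$
For the first inequality, $m>0$ forces $V=\min_aQ$, and then $m\le Q-g$. For the second, if $V<v_g$, then $V=\max_aQ$ and the left-hand side is nonpositive. Otherwise $V=v_g+m\ge g+m$.

Using (B.2), coverage, (B.1) and $C\ge1$, we obtain
$$J\le v_g(\rho)+m(\rho)+CH\,\mathbb E_{\mathsf b}[D_+-m(s)]\le v_g(\rho)+CH\,\mathbb E_{\mathsf b}[D_+-\gamma m(s')].\tag{F.3}$$

Let $q$ be the law of $\mathbf 1\{f>\widetilde g\}$, where $\widetilde g$ comes from the randomized net. Pointwise,
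$$D_+-\mathbf 1\{f>\widetilde g\}D\le|f-Q|+|\widetilde g-g|,$$
so $\bar w_qD\ge D_+-\xi-\zeta$. Consequently,
$$\begin{aligned}\mathbb E_{\mathsf b}\big[\bar w_q\big(r+\gamma v_g(s')-g(z)\big)\big]&=\mathbb E_{\mathsf b}\big[\bar w_q\big(D(z)-\gamma(V-v_g)(s')\big)\big]\\&\ge\mathbb E_{\mathsf b}[D_+-\gamma m(s')]-\xi-\zeta.\end{aligned}$$
Together with (F.3), this proves the lemma. ∎

The function $\Phi$ is continuous, affine in $q$ and convex in $g$, and both domains are compact and convex. By the minimax theorem and Lemma 6, a single $q^\dagger$ satisfies
$$\min_{g\in\mathcal K}\Phi(q^\dagger,g)\ge J-CH(\xi+\zeta).$$
For $g\in\mathcal K$, let $p$ be the law of $\pi_{\widetilde g}$. Then $g(s,\bar\pi_p)\ge v_g(s)-2\zeta$ at every state. Since $1+\gamma CH\le CH$,
$$\mathcal L(p,q^\dagger,g)\ge\Phi(q^\dagger,g)-2CH\zeta.$$
With $q^\dagger$ fixed, $\mathcal L$ is affine in each of $p$ and $g$. A second application of the minimax theorem gives $p^\dagger$ with
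$$\min_{g\in\mathcal K}\mathcal L(p^\dagger,q^\dagger,g)\ge J-CH(\xi+3\zeta).$$
Combining this with (F.2), the optimality of $(\widehat p,\widehat q)$ and (F.1),
$$J-V^{\widehat\pi}(\rho)\le\varepsilon/8+CH(4\xi+3\zeta+2\tau_0).$$
The condition on $N$ ensures $2CH\tau_0\le7\varepsilon/8$, which completes the proof. ∎
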